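# The Round Complexity of Federated Learning with a Decaying Number of Local SGD Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), clients save communication by taking $K$ local SGD steps per round, but on heterogeneous data these steps bias the trained model. Decaying $K$ has been proposed as a remedy, with an $O(1/T)$ error bound for quadratic objectives after $T$ rounds. We determine what this remedy can achieve. We keep the clients and their learning rate fixed, and allow client sampling and gradient noise. A geometric decay with server momentum has a drift error of order $T^{-4}$, independent of the condition number, in addition to statistical terms. We prove that its round complexity is optimal in every parameter, up to logarithms, among all non-increasing schedules and all linear servers. We also determine the complexity when $K$ may be raised again. Repeating the decay can cut the rounds needed for squared error $\varepsilon$ from $\tilde\Theta(\varepsilon^{-1/4})$ to $O(\log^2(1/\varepsilon))$, but cannot improve the statistical terms.

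## 1 Introduction

Federated Learning (FL) trains a shared model on data that stays with its owners. In Federated Averaging (McMahan et al., 2017), sampled clients take $K$ steps of SGD with learning rate $\gamma$, and a server averages the results. Reddi et al. (2020) treat the average displacement as a pseudo-gradient, to which any server optimiser can be applied. Following Anonymous (n.d.), we call this scheme FedSGD. Its clients store nothing between rounds, which suits populations so large that a device is rarely seen twice.

The cost of local steps is client drift. On quadratics, FedSGD minimises a surrogate loss that becomes better conditioned, and more biased, as $\gamma K$ grows (Charles & Konečný, 2020). Charles & Konečný (2021) studied this trade-off with and without server momentum. Wang (2026) found its exact frontier for a fixed local update, excluding changing updates, sampling and Hessian similarity. Under Hessian similarity, Patel et al. (2024, 2025) obtained drift terms of order $T^{-2}$ for strongly convex Local SGD. Mangold et al. (2025) reduce the bias by extrapolation, and Khaled et al. (2025) analyse accelerated servers. Methods that solve corrected local problems need about $\sqrt{\delta/\mu}$ rounds when Hessians differ by $\delta$, which is optimal (Arjevani & Shamir, 2015; Kovalev et al., 2022).

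A simpler option is to reduce $K$ during training. Wang & Joshi (2019) adapt the communication period, and Hou et al. (2022) switch from a local method to a global one. Our starting point is Theorem 2 of Anonymous (n.d.), which gives an $O(1/T)$ bound on quadratics with fixed $\gamma$ and decaying $K$. Mills et al. (2023) treat strongly convex losses, with a bound that retains an error floor. These results do not identify the best rate of a decaying schedule.

Our contributions are: (1) a decaying schedule whose drift error is $O(T^{-4})$; (2) a lower bound, matching up to logarithms, for every decaying schedule and every linear server; and (3) matching bounds, up to logarithms, for unrestricted schedules, which quantify the cost of never raising $K$.

## 2 FedSGD with a Decaying Number of Local SGD Steps

### 2.1 The Algorithm

In round $t$ the server broadcasts $x_t$ and $K_t$ to $M$ clients, drawn independently from a population $\mathcal P$. Each takes $K_t$ steps of SGD from $x_t$, with learning rate $\gamma$ and batch size $B$. The server receives $q_t$, which is $x_t$ minus the average final client model.

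A **linear server** fixes a schedule $K_1,\dots,K_T$ and real coefficients $\eta_{t,s}$ in advance, sets

$$x_{t+1}=x_1-\sum_{s\le t}\eta_{t,s}\,q_s ,$$

and outputs $x_{T+1}$. The coefficients may have any sign and size. This includes plain FedSGD with arbitrary server learning rates, momentum, iterate averaging, and extrapolation across values of $K$. A schedule is **decaying** if $K_t$ is non-increasing.

Our server uses the accelerated method of Lan (2012). Given a gradient estimator $\hat g$, the routine $\mathrm{Acc}(x,N,m)$ sets $w_0=z_0=x$ and $a=64/(mN^2)$. For $k=1,\dots,N$, with $\theta_k=2/(k+1)$, it computes

$$y_k=(1-\theta_k)w_{k-1}+\theta_kz_{k-1},\qquad z_k=z_{k-1}-ak\,\hat g(y_k),\qquad w_k=(1-\theta_k)w_{k-1}+\theta_kz_k ,$$

and it returns $w_N$.

### 2.2 Convergence Analysis with Decaying K

Up to a constant, client $i$ has loss $f_i(x)=\frac12\|A_i^{1/2}(x-c_i)\|^2$. Let $A=\mathbb E A_i$, and let $x^*$ minimise $\mathbb E f_i$. We consider all populations, in any dimension, with

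$$\mu I\preceq A_i\preceq LI,\qquad \mathbb E\|A_i-A\|^2\le\sigma_A^2,\qquad \mathbb E\|\nabla f_i(x^*)\|^2\le\zeta^2,\qquad \|x_1-x^*\|\le R. \tag{1}$$

Sample gradients are unbiased, with variance at most $G^2$. We write $\sigma^2=G^2/B$, $\kappa=L/\mu$ and $\alpha=\sigma_A/\mu$. We take $\gamma=1/L$; the upper bounds cover smaller $\gamma$ by enlarging $L$. The letters $c,C$ denote positive universal constants.

For a target error $\varepsilon>0$, define

$$r=\frac{\zeta^2}{\mu^2\varepsilon},\qquad \chi_0=1+\min\{r,\alpha\sqrt r\},\qquad \chi=\min\{\kappa,\chi_0\},\qquad V=\frac1M\Big(r+\frac{\chi}{\kappa}\cdot\frac{\sigma^2}{\mu^2\varepsilon}\Big),$$

$$K(\varepsilon)=\max\{1,\lfloor\kappa/(24\chi)\rfloor\}.$$

With $K(\varepsilon)$ local steps, the surrogate loss has squared bias below $\varepsilon$ and condition number $O(\chi)$. The quantity $V$ is the statistical cost. We write $\chi(\varepsilon')$ and $V(\varepsilon')$ for the values at another target $\varepsilon'$.

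**Algorithm 1** Accelerated FedSGD with decaying $K$

1. Run one round with $K_1=\lceil\kappa\log(e+R^2/\varepsilon)\rceil$, and set $x\leftarrow x_1-q_1$.
2. Let $J$ be the least integer with $4^J\ge4(\chi_0^2+V)$.
3. For $j=J-1,\dots,0$:
   - Set $\varepsilon_j=4^j\varepsilon$, $K=K(\varepsilon_j)$ and $N=\lceil4\cdot10^5(\sqrt{\chi(\varepsilon_j)}+V(\varepsilon_j))\rceil$.
   - Set $x\leftarrow\mathrm{Acc}(x,N,\mu/2)$, where $\hat g(y)=q/(\gamma K)$ comes from one $K$-step round at $y$.
4. Output $\hat x=x$.

This is a linear server with a decaying schedule. We have not optimised its constants. All proofs are in Appendix A.

**Theorem 1** *On every population satisfying (1), Algorithm 1 attains $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ in*

$$T\le C\Big(\sqrt\chi\,\log\frac{e\chi_0}{\chi}+V\Big)$$

*rounds. If the population is uniform on $M$ clients who all join every round, the term $r/M$ can be deleted from $V$.*

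The logarithm equals $1$ whenever $\chi_0\le\kappa$. The following consequence makes the dependence on $T$ explicit.

**Corollary 1** *For every budget $T\ge C$, a suitable choice of $\varepsilon$ gives, within $T$ rounds,*

$$\mathbb E\|\hat x-x^*\|^2\le C\left(\frac{\zeta^2}{\mu^2}\min\Big\{\frac1{T^2},\frac{\sigma_A^2}{\mu^2T^4}\Big\}+\frac{\zeta^2}{\mu^2MT}+\frac{G^2}{\mu^2MBT}\right).$$

Theorem 2 of Anonymous (n.d.) assumes $\mathrm{Var}[c_i]\le\sigma_c^2$. This implies the gradient condition in (1) with $\zeta=L\sigma_c$, since

$$\mathbb E\|\nabla f_i(x^*)\|^2\le2L\,\mathbb Ef_i(x^*)\le2L\,\mathbb Ef_i(\mathbb Ec_i)\le L^2\sigma_c^2 .$$

Its heterogeneity term is $16\kappa^2\sigma_c^2K_0^2/(3\kappa^2+T)$, and its schedule uses more than one local step only if $K_0>3\kappa^2$. Corollary 1 replaces this term by

$$C\kappa^2\sigma_c^2\Big(\frac1{MT}+\min\{T^{-2},\alpha^2T^{-4}\}\Big).$$

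It also removes the initial-distance term and the restriction $\gamma\le\ln2/(K_0\mu)$.

That theorem also divides its noise term by $K_0$, which cannot be correct, because its schedule has $K_t=1$ for $t\ge K_0$. Take $A_i=1$, $c_i=x_1=0$ and noise of variance $G^2$. In the normalisation of its proof, the step size is eventually $3/(3+t)$, so $t\,\mathbb Ex_t^2\to9\sigma^2/(5M)$. This exceeds the stated $72\sigma^2/(K_0M)$ when $K_0>40$. The attainable reduction in noise is the factor $\chi/\kappa$ in $V$, as the next result shows.

**Theorem 2** *Let $\varepsilon\le10^{-4}R^2$. Suppose a $T$-round linear server, with sampled clients, attains $\mathbb E\|x_{T+1}-x^*\|^2\le\varepsilon$ on every population satisfying (1).*

*(a) For any schedule, $T\ge c\big(\sqrt{\min\{\chi,1+\alpha\}}+V\big)$.*

*(b) For a decaying schedule,*

$$T\ge c\left(\frac{\sqrt\chi}{\log(M(2+r))}+V\right).$$

*Part (b), with $V$ replaced by $r/M$, also holds for varying client learning rates $0<\gamma_t\le1/L$, provided $\gamma_tK_t$ is non-increasing.*

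The complexity of decaying schedules is therefore $\tilde\Theta(\sqrt\chi+V)$. Without gradient noise, decaying $\gamma$ as well can save only logarithmic factors.

The proof of Theorem 1 also shows that repeating the last stage $O(\log(R^2/\varepsilon))$ times reaches error $\varepsilon$. Hence no decaying schedule beats the best constant $K$ by more than logarithmic factors. Larger savings are possible if the decay is repeated.

**Theorem 3** *There is a linear server, whose schedule repeatedly halves $K$ and then raises it again, that attains error $\varepsilon$ on every population satisfying (1) in*

$$T\le C\big(\sqrt{\min\{\chi,1+\alpha\}}+V\big)\log^2(2+\chi_0+V)$$

*rounds.*

This matches Theorem 2(a) up to logarithms. A closely related sampled method is that of Bylinkin et al. (2024), which also covers non-quadratic losses. It needs a similar loss stored at the server and a uniform Hessian bound $\delta$, and its round count has an additional term $\delta^2\log(1/\varepsilon)/(\mu^2M)$.

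## 3 Illustrative Example

Let $\mu=\sigma_A=\zeta=R=1$ and $G=0$. For small $\varepsilon$, take $M=\lceil1/\varepsilon\rceil$ and $\kappa\ge1/\varepsilon$. Then $V\le1$ and $\chi=1+\varepsilon^{-1/2}$, so the number of rounds is governed by drift.

| Guarantee | Rounds |
|---|---|
| Theorem 2 of Anonymous (n.d.) | order $\varepsilon^{-1}$ or more |
| Accelerated distributed SGD ($K=1$) | $\tilde O(\sqrt\kappa)$, where $\sqrt\kappa\ge\varepsilon^{-1/2}$ |
| A $T^{-2}$ drift term, as for Local SGD | order $\varepsilon^{-1/2}$ |
| Best decaying schedule (Theorems 1 and 2) | $O(\varepsilon^{-1/4})$ and $\Omega(\varepsilon^{-1/4}/\log(1/\varepsilon))$ |
| Repeated decay (Theorem 3) | $O(\log^2(1/\varepsilon))$ |

The gap between the last two rows comes from the order in which information arrives. In our hard population, two directions of high curvature cancel the true gradient during any long local run. The gradient becomes visible only when $K$ is small. It points along a direction of low curvature, where a large $K$ would be needed for fast progress. A decaying schedule has given up large $K$ by the time it sees which way to move.

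## 4 Conclusion

We determined, up to logarithms, the round complexity of FedSGD on quadratics with a fixed client learning rate and a linear server. It is $\sqrt\chi+V$ for decaying schedules and $\sqrt{\min\{\chi,1+\alpha\}}+V$ for unrestricted ones. The upper bounds use server momentum and knowledge of the problem parameters. The lower bounds do not cover data-dependent servers such as FedAdam. Those servers, non-quadratic losses and the remaining logarithms are not addressed here.

## References

Anonymous. Faster federated learning with decaying number of local SGD steps. Manuscript under double-blind review, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

D. Bylinkin, K. Degtyarev, and A. Beznosikov. Accelerated stochastic extragradient: Mixing Hessian and gradient similarity to reduce communication in distributed and federated learning. arXiv:2409.14280, 2024.

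Z. Charles and J. Konečný. On the outsized importance of learning rates in local update methods. arXiv:2007.00878, 2020.

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

C. Hou, K. K. Thekumparampil, G. Fanti, and S. Oh. FedChain: Chained algorithms for near-optimal communication cost in federated learning. *ICLR*, 2022.

A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. *NeurIPS*, 2022.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

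P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines. Refined analysis of federated averaging and federated Richardson-Romberg. *AISTATS*, 2025.

J. Mills, J. Hu, and G. Min. Faster federated learning with decaying number of local SGD steps. arXiv:2305.09628, 2023.

K. K. Patel et al. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

K. K. Patel et al. Revisiting consensus error: A fine-grained analysis of Local SGD under second-order data heterogeneity. 2025.

S. Reddi et al. Adaptive federated optimization. arXiv:2003.00295, 2020.

S. Sachdeva and N. K. Vishnoi. Matrix inversion is as easy as exponentiation. arXiv preprint, 2013.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

J. Wang and G. Joshi. Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD. *MLSys*, 2019.

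M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. arXiv:2106.02720, 2021.

# Appendix A Proof of Theorems

## A.1 Theorem 1

Write $\|u\|_H^2=u^\top Hu$, and define

$$\tau=\gamma K,\quad S_i=I-\gamma A_i,\quad Q_i=\frac1K\sum_{k=0}^{K-1}S_i^k,\quad H_i=Q_iA_i=\frac{I-S_i^K}{\tau},\quad H=\mathbb EH_i,\quad g_i=\nabla f_i(x^*).$$

Unrolling the local steps, the displacement of client $i$ from $y$ is

$$\tau H_i(y-c_i)+\nu_i=\tau H_i(y-x^*)+\tau Q_ig_i+\nu_i. \tag{2}$$

Given $i$ and $y$, the noise $\nu_i$ is a sum of martingale differences, with

$$\mathbb E\|\nu_i\|^2\le\gamma^2\sigma^2\sum_{k<K}(1-\gamma\mu)^{2k}\le\gamma^2\sigma^2\min\{K,\kappa\}.$$

Thus $\hat g=q/\tau$ is an unbiased gradient of the surrogate loss of Charles & Konečný (2020),

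$$F(y)=\tfrac12\|y-x_K^*\|_H^2,\qquad x_K^*=x^*-H^{-1}\mathbb E[Q_ig_i].$$

With $S=I-\gamma A$, telescoping gives

$$\|S_i^k-S^k\|\le k\gamma(1-\gamma\mu)^{k-1}\|A_i-A\|\qquad(k\ge1). \tag{3}$$

### A.1.1 Lemma 1

*If $K\le\kappa$, then $\frac\mu2I\preceq H_i\preceq\frac1\tau I$ and*

$$\|x_K^*-x^*\|^2\le\frac{\zeta^2}{\mu^2}\min\Big\{\frac{\alpha^2(K-1)^2}{\kappa^2},\frac{2K}\kappa\Big\}.$$

*With $v_K=(6\zeta^2+\sigma^2/K)/M$, the variance of $\hat g(y)$ is at most*

$$\frac1M\Big(\mathbb E\|H_i(y-c_i)\|^2+\frac{\sigma^2}K\Big)\le s^2(y):=\frac{3}{\tau M}\|y-x_K^*\|_H^2+v_K. \tag{4}$$

Bias bounds of these two types appear in Patel et al. (2024) and Wang (2026).

**Proof** We have $0\preceq S_i\preceq(1-\gamma\mu)I$ and $\tau\mu\le1$. The eigenvalues of $H_i$ therefore lie between $(1-e^{-\tau\mu})/\tau\ge\mu/2$ and $1/\tau$.

Let $u=x_K^*-x^*$ and $Q=K^{-1}\sum_{k<K}S^k$. Since $\mathbb Eg_i=0$, we have $Hu=\mathbb E[(Q-Q_i)g_i]$. By (3) and Cauchy–Schwarz, $\|Hu\|\le\gamma(K-1)\sigma_A\zeta/2$. This gives the first bias bound.

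Next, $(I-Q_i)^2\preceq I-Q_i\preceq\tau H_i$, so

$$\|u\|_H^2=\mathbb E[u^\top(I-Q_i)g_i]\le\sqrt\tau\,\|u\|_H\,\zeta.$$

Hence $\|u\|_H^2\le\tau\zeta^2$, which gives the second bound.

Finally, $H_i(y-c_i)=H_i(y-x_K^*)+H_iu+Q_ig_i$. Since $H_i^2\preceq H_i/\tau$, these three terms have second moments at most $\|y-x_K^*\|_H^2/\tau$, $\zeta^2$ and $\zeta^2$. This proves (4). ∎

The definition of $K=K(\varepsilon)$ and Lemma 1 give

$$\chi\le\frac\kappa K\le48\chi,\qquad \|x_K^*-x^*\|^2\le\frac\varepsilon{12},\qquad \frac{v_K}{\mu^2\varepsilon}\le48V,\qquad \frac{\kappa}{KM}\le48(1+V). \tag{5}$$

For the second inequality, the bias vanishes if $K=1$. Otherwise $\chi=\chi_0$ and $K/\kappa\le1/(24\chi_0)$. The last inequality uses $\chi\le1+r$.

### A.1.2 Lemma 2

This is a quadratic version of the analysis of Woodworth & Srebro (2021), who also use restarts. It holds in any Euclidean inner product.

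*Let $F$ be quadratic, with minimum $F(x^\circ)=0$ and Hessian spectrum in $[m,\ell]$, where $m>0$. Suppose $\hat g(y)$ is conditionally unbiased, with variance at most $2\beta F(y)+v$. If $N\ge\max\{12\sqrt{\ell/m},128\beta/m\}$, then*

$$\mathbb E\|\mathrm{Acc}(x,N,m)-x^\circ\|^2\le\frac{\|x-x^\circ\|^2}{32}+\frac{256v}{m^2N}.$$

**Proof** Put $a_k=ak$ and $\Gamma_k=ak(k+1)/2$. Then $\theta_k=a_k/\Gamma_k$, $\ell\theta_ka_k\le1$ and $2\beta a_k\le1$. Condition on the past, let $g=\nabla F(y_k)$, and let $s^2$ be the variance of $\hat g(y_k)$. Since $w_k=y_k-\theta_ka_k\hat g(y_k)$,

$$\Gamma_k\mathbb EF(w_k)\le\Gamma_kF(y_k)-\tfrac12a_k^2\|g\|^2+\tfrac12a_k^2s^2.$$

The update of $z_k$ gives

$$\tfrac12\mathbb E\|z_k-x^\circ\|^2=\tfrac12\|z_{k-1}-x^\circ\|^2-a_k\langle g,z_{k-1}-x^\circ\rangle+\tfrac12a_k^2(\|g\|^2+s^2).$$

We have $a_k(z_{k-1}-y_k)=\Gamma_{k-1}(y_k-w_{k-1})$ and $\langle g,y_k-x^\circ\rangle=2F(y_k)$. By convexity,

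$$a_k\langle g,z_{k-1}-x^\circ\rangle\ge2a_kF(y_k)+\Gamma_{k-1}\big(F(y_k)-F(w_{k-1})\big).$$

So the potential $\Gamma_kF(w_k)+\frac12\|z_k-x^\circ\|^2$ increases in expectation by at most $-a_kF(y_k)+a_k^2s^2\le a_k^2v$. Summing over $k$,

$$\tfrac14maN^2\,\mathbb E\|w_N-x^\circ\|^2\le\tfrac12\|x-x^\circ\|^2+a^2N^3v .$$

Substituting $a=64/(mN^2)$ proves the claim. ∎

### A.1.3 Proof of Theorem 1

After the first round, $x-x^*$ is the cohort average of $S_i^{K_1}(x_1-x^*)-\tau Q_ig_i-\nu_i$. The first term has squared norm at most $\varepsilon$. We have $\|\tau Q_i\|\le1/\mu$, and summing (3) over $k$ gives $\|\mathbb E[\tau Q_ig_i]\|\le\sigma_A\zeta/\mu^2$. Therefore

$$\mathbb E\|x-x^*\|^2\le2\varepsilon+\frac{2\zeta^2}{\mu^2}\Big(\min\{1,\alpha^2\}+\frac1M\Big)+\frac{\sigma^2}{\kappa\mu^2M}\le4(\chi_0^2+V)\varepsilon\le4^J\varepsilon. \tag{6}$$

In stage $j$, apply Lemma 2 with $m=\mu/2$, $\ell=1/\tau$, $\beta=3/(\tau M)$ and $v=v_K$. By (5) at the target $\varepsilon_j$, the chosen $N$ satisfies its hypothesis and $N\ge8192v_K/(\mu^2\varepsilon_j)$. The output $x^+$ of the stage thus obeys

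$$\mathbb E\|x^+-x^*\|^2\le\tfrac18\mathbb E\|x-x^*\|^2+3\|x_K^*-x^*\|^2+\frac{2048v_K}{\mu^2N}\le\tfrac18\mathbb E\|x-x^*\|^2+\tfrac12\varepsilon_j .$$

By induction, the error after stage $j$ is at most $\varepsilon_j$.

It remains to count rounds. We have $V(\varepsilon_j)\le4^{-j}V$ and $\chi(\varepsilon_j)\le1+\min\{\chi,2^{-j}\chi_0\}$. The stage lengths therefore sum to

$$O\big(J+\sqrt\chi\log(e\chi_0/\chi)+V\big).$$

The term $J=O(1+\log\chi_0+\log(1+V))$ is absorbed by the other two.

Under full participation, the same proof applies with $\beta=0$ and $v_K=\sigma^2/(KM)$, and the term $2\zeta^2/(\mu^2M)$ in (6) is absent. ∎

## A.2 Corollary 1

We have $\sqrt\chi\log(e\chi_0/\chi)\le2\sqrt{\chi_0}$ and $\chi\le\kappa$. Algorithm 1 therefore uses

$$O\Big(1+\min\{r^{1/2},\alpha^{1/2}r^{1/4}\}+\frac{\zeta^2+\sigma^2}{\mu^2M\varepsilon}\Big)$$

rounds. Taking $\varepsilon$ equal to the claimed bound, with a large enough constant, makes this at most $T$. (If that bound is zero, the same count holds for every $\varepsilon>0$, and the corollary is to be read in this limiting sense.) ∎

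## A.3 Theorem 2

Translate so that $x_1=0$. Put $\tau_t=\gamma K_t$ and $\phi_t(\lambda)=1-(1-\gamma\lambda)^{K_t}$. For $0<\lambda\le L$,

$$\frac{\phi_t(\lambda)}\lambda\ge\frac{\tau_t}{1+\lambda\tau_t},\qquad \gamma^2\sum_{k<K_t}(1-\gamma\lambda)^{2k}\ge\frac{\gamma\phi_t(\lambda)}{2\lambda}. \tag{7}$$

If the server receives scalar responses $q_t=h_tx_t-b_t$, unrolling its recursion gives

$$x_{T+1}=\sum_{t=1}^TU_t(h)\,b_t. \tag{8}$$

Each $U_t$ is a polynomial in $h_{t+1},\dots,h_T$ that is affine in each variable. Its coefficients depend only on the server. We may therefore bound $U_t$ on one population and use the bound on another.

We also use Markov's inequality: a real polynomial $p$ of degree at most $n$ satisfies $\max|p'|\le2n^2\max|p|/(b-a)$ on $[a,b]$.

All random signs below are independent and uniform. Additive gradient noise is realised by shifting the minimiser of each sample loss.

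### A.3.1 The sampling term

In one dimension, let $A_i=\mu$ and $c_i=2\sqrt\varepsilon\pm\zeta/\mu$, with sample-gradient noise $\pm G$. The initial error is $4\varepsilon$, so $T\ge1$.

Here $h_t=\phi_t(\mu)\le1$, and the $b_t$ are independent with means $2\sqrt\varepsilon\,h_t$. By (7), their variances are at least $h_t^2(\zeta^2+\sigma^2/(2\kappa))/(\mu^2M)$. The bias of the output is at most $\sqrt\varepsilon$, so $\sum_tU_th_t\ge1/2$, and hence $\sum_tU_t^2h_t^2\ge1/(4T)$. The variance of the output is at most $\varepsilon$, which yields

$$T\ge\frac1{8M}\Big(r+\frac{\sigma^2}{\kappa\mu^2\varepsilon}\Big). \tag{9}$$

This proves the theorem when $\chi$ is below any fixed constant. From now on we assume that $\chi$ exceeds a large universal constant. In particular, $r$ is large and $\chi\le2\min\{r,\alpha\sqrt r\}$.

### A.3.2 A population that hides its gradient

Set

$$\Lambda=10^{-7}\mu\chi,\qquad \Delta=100\mu\sqrt\varepsilon,\qquad \vartheta=\frac{12\Delta}\zeta=\frac{1200}{\sqrt r}.$$

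Then $8\mu\le\Lambda\le L/2$, $\vartheta^2\le1/2$, $\Lambda\vartheta^2\le\mu/2$ and $8\Lambda\vartheta\le\sigma_A$.

In $\mathbb R^3$, let $u=(e_3-e_2)/\sqrt2$. Let $O_\pm$ be the rotation about $u$ with

$$O_\pm e_1=\sqrt{1-\vartheta^2}\,e_1\pm\vartheta(e_2+e_3)/\sqrt2 .$$

Fix $\lambda\in[\mu,\Lambda]$. A client draws an orientation $\pm$ and a sign $\xi$, and has

$$A_\pm=O_\pm^\top\mathrm{diag}(\lambda,\Lambda,2\Lambda)O_\pm,\qquad c_{\pm,\xi}=\pm\frac{2\Delta}{\vartheta\Lambda}u+\xi\frac{\zeta}{2\lambda}O_\pm^\top e_1 .$$

Its sample-gradient noise is a fresh sign times $G\,O_\pm^\top e_1$.

With $Z=\mathrm{diag}(1,-1,-1)$, we have $A_-=ZA_+Z$ and $Zu=-u$. For every polynomial $p$, it follows that

$$\mathbb E[p(A_i)]e_1=\Big((1-\vartheta^2)p(\lambda)+\frac{\vartheta^2}2\big(p(\Lambda)+p(2\Lambda)\big)\Big)e_1,\qquad \mathbb E[p(A_i)c_i]=\frac\Delta\Lambda\big(p(2\Lambda)-p(\Lambda)\big)e_1 .$$

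In particular, $x^*=(\Delta/\bar\lambda)e_1$, where $\bar\lambda=(1-\vartheta^2)\lambda+\frac32\vartheta^2\Lambda\in[\lambda,\lambda+\mu]$.

This population satisfies (1), because

- $\|x^*\|\le100\sqrt\varepsilon\le R$;
- $\|A_\pm-A\|\le4\Lambda\|O_\pm-I\|\le8\Lambda\vartheta\le\sigma_A$;
- $\|\nabla f_i(x^*)\|\le\frac\Delta{\bar\lambda}(\lambda+2\Lambda\vartheta)+\frac{4\Delta}\vartheta+\frac\zeta2\le\frac{6\Delta}\vartheta+\frac\zeta2=\zeta$.

Condition on all signs $\xi$ and all noise signs, and average over the orientations. The orientations in round $t$ are independent of $x_t$. The first coordinate of the conditional mean therefore follows the scalar recursion with responses $h_t(\lambda)x_t-b_t-\nu_t$, where

$$h_t(\lambda)=(1-\vartheta^2)\phi_t(\lambda)+\frac{\vartheta^2}2\big(\phi_t(\Lambda)+\phi_t(2\Lambda)\big),\qquad b_t=\frac\Delta\Lambda\big(\phi_t(2\Lambda)-\phi_t(\Lambda)\big).$$

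Both noise sources lie along the eigenvector $O_\pm^\top e_1$, whose first coordinate is $\sqrt{1-\vartheta^2}$. So the $\nu_t$ are independent and centred, with variances

$$v_t=\frac{1-\vartheta^2}M\Big(\frac{\zeta^2\phi_t(\lambda)^2}{4\lambda^2}+\gamma^2\sigma^2\sum_{k<K_t}(1-\gamma\lambda)^{2k}\Big).$$

Jensen's inequality and (8) now give, for every $\lambda\in[\mu,\Lambda]$,

$$\Big(\sum_tU_t(h(\lambda))\,b_t-\frac\Delta{\bar\lambda}\Big)^2+\sum_tU_t(h(\lambda))^2\,v_t\le\varepsilon. \tag{10}$$

Put $\psi_t=\tau_t/(1+\Lambda\tau_t)$. We have $b_t\le(\Delta/\Lambda)e^{-\Lambda\tau_t}$. The mean value theorem also gives $b_t\le\Delta\tau_t(1-\gamma\Lambda)^{K_t-1}\le2\Delta\tau_te^{-\Lambda\tau_t}$. Together with (7), these imply

$$0\le b_t\le4\Delta\psi_te^{-\Lambda\tau_t},\qquad v_t\ge\frac{\zeta^2\psi_t^2+\gamma\sigma^2\psi_t}{8M}. \tag{11}$$

### A.3.3 Proof of part (a)

Suppose $\sigma>0$ and take $\lambda=\mu$. By (10), $\sum_tU_tb_t\ge49\sqrt\varepsilon$. By (11) and $\psi_t\le1/\Lambda$, we have $b_t^2/v_t\le128M\Delta^2/(\gamma\sigma^2\Lambda)$. Cauchy–Schwarz gives

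$$49^2\varepsilon\le\Big(\sum_tU_t^2v_t\Big)\Big(\sum_t\frac{b_t^2}{v_t}\Big)\le\varepsilon T\,\frac{128M\Delta^2}{\gamma\sigma^2\Lambda}.$$

Thus $T\ge c\chi\sigma^2/(\kappa\mu^2M\varepsilon)$. With (9), this proves $T\ge cV$ for every schedule.

For the remaining term, let $\Lambda'=10^{-3}\mu\min\{\chi,1+\alpha\}$. If $\Lambda'\le\mu$, the bound $T\ge1$ suffices. Otherwise, let $D=10\sqrt\varepsilon$. Consider noiseless scalar clients with $(A_i,c_i)=(\Lambda',D)$ with probability $\pi$, and $(A_i,c_i)=(\mu,0)$ otherwise. Then

$$x^*(\pi)=\frac{\pi\Lambda'D}{(1-\pi)\mu+\pi\Lambda'}\in[0,D].$$

We have $\Lambda'\le\min\{L,\sigma_A\}$. The gradients at $x^*$ vanish if $\pi=0$, and otherwise have second moment

$$\mu^2(x^*)^2\frac{1-\pi}{\pi}\le\mu\Lambda'D^2\le\zeta^2.$$

So (1) holds for all $\pi\in[0,1]$.

The mean responses are affine in $\pi$. By (8) and independence of the rounds, $\mathbb Ex_{T+1}$ is a polynomial in $\pi$ of degree at most $T$. It lies within $D/10$ of $x^*(\pi)$. Since $x^*(0)=0$ and $x^*(\mu/\Lambda')\ge D/2$, Markov's inequality gives $0.3\Lambda'/\mu\le2.2T^2$. ∎

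### A.3.4 Proof of part (b)

Let $\mathcal L=\log(M(2+r))$. It remains to show $T\ge c\sqrt\chi/\mathcal L$. This is immediate if $T>r$. It follows from $T\ge1$ if $\Lambda<8\mathcal L\mu$. So assume $T\le r$ and $\Lambda\ge8\mathcal L\mu$.

Call round $t$ *early* if $\Lambda\tau_t>2\mathcal L$, and *late* otherwise. Late rounds have $\mu\tau_t\le1/4$. Since the schedule decays, every round after a late round is late. This is the only use of monotonicity.

**Early rounds contribute little.** By (10) and (11), $|U_t(h(\lambda))|\le\sqrt{8M\varepsilon}/(\zeta\psi_t)$. As $r$ is large,

$$\sum_{t\text{ early}}|U_t(h(\lambda))|\,b_t\le12T\sqrt{M/r}\,\frac\Delta\mu\,e^{-2\mathcal L}\le\sqrt\varepsilon .$$

By (10), the real polynomial $\Psi(z)=\frac\mu\Delta\sum_{t\text{ late}}U_t(h(z))\,b_t$ therefore satisfies

$$|\Psi(\lambda)-\mu/\bar\lambda|\le0.02\qquad(\mu\le\lambda\le\Lambda). \tag{12}$$

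Its degree can be far larger than $T$. We show that it is nevertheless close to a polynomial of degree $O(T\mathcal L)$.

**Client sampling limits the growth of $\Psi$.** Let $\delta=\min\{\sigma_A,\mu\}$. Consider noiseless scalar clients with $A_i$ uniform on $\{\mu,\mu+\delta\}$ and, independently, $c_i=\pm\zeta/(2\mu)$. They satisfy (1) with $x^*=0$.

Let $\hat h_t$ be the cohort average of $\phi_t(A_i)$. Given all Hessians, the offsets in (8) are independent and centred, with variances at least $\phi_t(\mu)^2\zeta^2/(4\mu^2M)$. For late $t$ we have $\phi_t(\mu)\ge\mu\tau_t/2$. The error guarantee thus forces

$$\mathbb E\,U_t(\hat h)^2\le\frac{16M}{r\mu^2\tau_t^2}. \tag{13}$$

The $\hat h_s$ are independent. For late $s$, their standard deviations satisfy

$$d_s=\frac{\phi_s(\mu+\delta)-\phi_s(\mu)}{2\sqrt M}\ge\frac{\delta\tau_s(1-2\gamma\mu)^{K_s-1}}{2\sqrt M}\ge\frac{\delta\tau_s}{4\sqrt M}.$$

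Expand $U_t$ in the products $\prod_{s\in E}(h_s-\mathbb E\hat h_s)/d_s$, over subsets $E\subseteq\{t+1,\dots,T\}$. These products are orthonormal under the law of $\hat h$. By Cauchy–Schwarz, for every complex vector $h$,

$$|U_t(h)|^2\le\mathbb E\,U_t(\hat h)^2\prod_{s>t}\Big(1+\frac{|h_s-\mathbb E\hat h_s|^2}{d_s^2}\Big). \tag{14}$$

For complex $|z|\le2\Lambda$ and late $s$,

$$|\phi_s(z)|\le e^{2\Lambda\tau_s}-1\le2\Lambda\tau_se^{4\mathcal L}.$$

The same bound holds for $|h_s(z)|$ and $\mathbb E\hat h_s$, since both come from convex combinations of such values. Using $\Lambda/\delta\le2\cdot10^{-7}r$, we obtain

$$\frac{|h_s(z)-\mathbb E\hat h_s|}{d_s}\le16\sqrt M\,\frac\Lambda\delta\,e^{4\mathcal L}\le e^{5\mathcal L}.$$

Combining this with (13), (14) and $b_t\le4\Delta\tau_t$ gives

$$|\Psi(z)|\le16T\sqrt{M/r}\,(2e^{5\mathcal L})^T\le e^{8T\mathcal L}\qquad(|z|\le2\Lambda).$$

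**Reduction to low degree.** Let $p$ be the Taylor polynomial of $\Psi$ at $0$ of degree $n=\lceil12T\mathcal L\rceil+7$. Cauchy's estimates give $|p-\Psi|\le e^{8T\mathcal L}2^{-n}\le0.01$ on $[\mu,\Lambda]$.

By (12), $|p|\le1.03$ on this interval, while $p(\mu)\ge0.47$ and $p(4\mu)\le0.28$. Markov's inequality yields

$$\frac{0.19}{3\mu}\le\frac{2.06\,n^2}{\Lambda-\mu}.$$

Hence $T\mathcal L\ge c\sqrt{\Lambda/\mu}$, as required.

For varying learning rates, put $\tau_t=\gamma_tK_t$ and replace $\gamma$ by $\gamma_t$ in round $t$. The $r/M$ term in (9), inequalities (10) and (11), and this subsection use only $\gamma_t\le1/L$ and the monotonicity of $\tau_t$. This proves the last statement of the theorem. ∎

## A.4 Theorem 3

If $\chi<1+\alpha$, the single decay of Theorem 1 already gives the bound. Otherwise, fix $K=K(\varepsilon)$, use the notation of Appendix A.1, and let $\rho=\mu+\sigma_A$. By (5), $\tau\rho\le1$. Let $n\ge0$ be the largest integer with $2^n\tau\rho\le1$, and define

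$$P_i=\tau\Big(I+\sum_{j=0}^{n-1}2^jS_i^{2^jK}\Big),\qquad P=\mathbb EP_i,\qquad W=H+\rho I .$$

We use $P$ as a preconditioner. It imitates the averaged inverse in DANE (Shamir et al., 2014), through the standard approximation of an inverse by a sum of exponentials (see Sachdeva & Vishnoi, 2013).

**Spectral bounds.** An eigenvalue $h$ of $H_i$ corresponds to the eigenvalue $p=\tau(1+\sum_{j<n}2^jb^{2^j})$ of $P_i$, where $b=1-\tau h\in[0,1)$. Grouping a geometric series into dyadic blocks gives

$$\tau\sum_{k<2^n}b^k\le p\le\frac2h .$$

The left side is at least $(1-e^{-2^n\tau h})/h\ge1/(h+2\rho)$. Also $p\le2^n\tau\le1/\rho$. Hence

$$\tfrac12(H_i+\rho I)^{-1}\preceq P_i\preceq3(H_i+\rho I)^{-1}.$$

By (3), $\delta_i:=\|H_i-H\|\le\|A_i-A\|+\sigma_A$. Since $W\preceq(1+\delta_i/\rho)(H_i+\rho I)$, we have

$$P_i\preceq\lambda_iW^{-1},\qquad \lambda_i=3(1+\delta_i/\rho),\qquad \mathbb E\lambda_i^2\le81.$$

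Taking expectations, and using operator convexity of the inverse for the lower bound,

$$\tfrac12W^{-1}\preceq P\preceq9W^{-1}. \tag{15}$$

Moreover $\frac{\mu}{3\rho}W\preceq H\preceq W$. In the inner product defined by $P^{-1}$, the surrogate $F$ therefore has gradient $P\nabla F$ and Hessian spectrum in $[m,\ell]=[\mu/(6\rho),9]$.

**Estimating the preconditioned gradient.** At a point $y$, first obtain $\hat g$ from a $K$-step round. Put $\omega=(\tau\rho^3)^{-1/2}$. For $j=n-1,\dots,0$, run two rounds of $2^jK$ steps, one at $y+\omega\hat g$ and one at $y$. Call the responses $q_j$ and $q_j'$, and set

$$\hat u=\tau\hat g+\tau\sum_{j<n}2^j\Big(\hat g-\frac{q_j-q'_j}\omega\Big).$$

Let $\hat S_j$ be the average of $S_i^{2^jK}$ over the cohort producing $q_j$. By (2), $q_j=\omega(I-\hat S_j)\hat g+\tilde q_j$, where $\tilde q_j$ has the same conditional mean as $q_j'$. With $g=\nabla F(y)$, we get

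$$\hat u-Pg=P(\hat g-g)+(\hat P-P)\hat g-o,$$

where

$$\hat P=\tau\Big(I+\sum_{j<n}2^j\hat S_j\Big),\qquad o=\frac\tau\omega\sum_{j<n}2^j(\tilde q_j-q_j').$$

All three terms are centred. We bound them using $s^2=s^2(y)$ from (4).

For the first term, (15) gives $\mathbb E\|P(\hat g-g)\|_W^2\le81s^2/\rho$.

For the second, put $X_{ij}=\tau2^jW^{1/2}S_i^{2^jK}W^{1/2}\succeq0$. Then $\sum_jX_{ij}\preceq\lambda_iI$, so $\sum_jX_{ij}^2\preceq\lambda_i^2I$. The cohorts are independent of each other and of $\hat g$, so

$$\mathbb E\|(\hat P-P)\hat g\|_W^2\le\frac{81}M\mathbb E\|\hat g\|_{W^{-1}}^2\le\frac{81}M\Big(\|y-x_K^*\|_H^2+\frac{s^2}\rho\Big)\le\frac{108s^2}\rho .$$

The last step uses $\tau\rho\le1$.

For the third, note that $\|(I-S_i^{2^jK})w\|\le2^j\tau\|H_iw\|$ for every $w$. By (2) and (4), $\tilde q_j$ and $q_j'$ each have conditional variance at most $4^j\tau^2s^2$. Thus $\mathbb E\|o\|^2\le s^2/(\omega^2\rho^4)=\tau s^2/\rho$. Since $\|W\|\le2/\tau$, this gives $\mathbb E\|o\|_W^2\le2s^2/\rho$.

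Combining the three bounds with $P^{-1}\preceq2W$,

$$\mathbb E\|\hat u-Pg\|_{P^{-1}}^2\le1200\,s^2/\rho .$$

**Convergence.** Lemma 2 applies to $\hat u$ in the $P^{-1}$ inner product, with $\beta=3600/(\rho\tau M)$ and $v=1200v_K/\rho$. By (5), a choice $N=\lceil C(\sqrt{1+\alpha}+V)\rceil$ satisfies its hypothesis.

Run step 1 of Algorithm 1, obtaining $x'$, and then apply $\mathrm{Acc}(\cdot,N,m)$ a total of $k$ times. By (15), $\frac\rho9I\preceq P^{-1}\preceq\frac4\tau I$. Iterating Lemma 2 and converting norms gives

$$\mathbb E\|\hat x-x_K^*\|^2\le\frac{36}{\tau\rho}\,32^{-k}\,\mathbb E\|x'-x_K^*\|^2+O\Big(\frac{v_K}{\mu^2N}\Big).$$

By (5), the last term is at most $\varepsilon/8$ if the constant in $N$ is large enough. Since $1/(\tau\rho)\le48\chi$, (5) and (6) make the first term at most $\varepsilon/8$ for some $k=O(\log(2+\chi_0+V))$. Hence

$$\mathbb E\|\hat x-x^*\|^2\le2\cdot\frac\varepsilon4+2\cdot\frac\varepsilon{12}\le\varepsilon.$$

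Every broadcast point is $x_1$ plus a fixed linear combination of earlier responses, so the server is linear. It uses $1+kN(2n+1)$ rounds, with $n\le\log_2(48\chi)$. ∎
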